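# Multi-play Bandits with Hidden Bottlenecks: Each Capacity Costs a Factor $\sqrt{\log T}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with shareable arm capacities, an arm returns the smaller of two unknown quantities, and the learner is not told which. We study the general form of this problem. The utility of each arm is the minimum of $r$ unknown linear functions of $d$ known features, the binding function is hidden, and the set of feasible assignments is arbitrary. For fixed $d\ge r\ge2$ and any fixed number of arms, we prove that the minimax regret is

$$\sqrt T\,(\log T)^{(r-1)/2+o(1)}.$$

Hidden capacities therefore preserve the square-root rate of linear bandits, and each one multiplies it by $\sqrt{\log T}$, whatever the dimension. The upper bound needs no convexity, no gap, no bound on the number of assignments, and no action known to be above or below capacity. We also show that optimistic least squares comes within a factor $(\log T)^{1+o(1)}$ of this rate, even when an adversary changes the feasible set in every time slot.

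## 1. Introduction

Li, Xie and Lian (2025) study the assignment of $N$ plays to $K$ arms. An arm that receives $a_k$ plays returns $\mu_k\min\{a_k,m_k\}$ plus noise, and every play has a movement cost. Both the unit utility $\mu_k$ and the capacity $m_k$ are unknown. The authors describe the main difficulty as a chicken-and-egg problem: one must know whether the capacity was binding before an observation can be used to estimate it. They resolve this by alternating between loads known to be below capacity and loads known to be above it.

In the motivating applications, such loads may not exist. An inference server can be limited by computation, memory or bandwidth. Each limit depends on the request mix and the machine configuration, and only certain combinations can be scheduled. The learner sees the throughput but cannot choose which resource limits it. We ask what it costs to learn capacities when the binding one can be neither observed nor selected.

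We answer this for utilities that are minima of $r$ linear functions, that is, one linear utility and $r-1$ capacities. Our contributions are as follows.

- **Regret lower bound.** Every algorithm has regret $\Omega(K\sigma\sqrt T(\log T)^{(r-1)/2})$ on some fixed set of assignments, where $\sigma$ is the noise level (Theorem 5).
- **Square-root regret on all action sets.** Optimistic least squares has regret $\tilde O(K\sigma\sqrt T)$ for fixed $d$ and $r$, even with adversarially changing action sets (Theorem 6).
- **The optimal rate.** A new algorithm, PoolCap, matches the lower bound up to a factor $(\log T)^{o(1)}$ on every fixed action set (Theorem 7).

These results are statistical. We do not claim that the algorithms are computationally efficient, and the constants are large.

## 2. Related Work

**Capacities and resource allocation.** Shareable arms with unknown capacities were studied by Wang, Xie and Lui (2022). Li et al. (2025) treat scarce capacity under additive noise. They prove a lower bound $\Omega(\sigma\sqrt{KT})$ and an upper bound with leading term $O(\sigma K\sqrt{(N+\sum_km_k)T\log T})$. Lattimore, Crammer and Szepesvári (2014) consider linear returns truncated at a known level. In all these models an arm has one scalar load, which the learner can lower to avoid saturation.

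**Structured bandits.** The case $r=1$ is the linear bandit (Abbasi-Yadkori et al., 2011). If the binding function is revealed, linear regression still applies, as in the Maximin-LinUCB algorithm of Ito et al. (2026). On a convex action set with linear costs, our problem is a convex bandit, for which square-root regret is known (see Bakhtiari et al., 2026).

Neither approach covers hidden bottlenecks on arbitrary sets. The eluder dimension (Russo and Van Roy, 2013) does not settle the question either, since it is very large already for one rectified linear unit (Dong, Yang and Ma, 2021; Foster and Rakhlin, 2023). For one arm, generic methods give $O(\sqrt{|\mathcal A|T})$ on an action set $\mathcal A$, or $\tilde O(T^{(d+1)/(d+2)})$ by discretization. We know of no published square-root bound for this class that is uniform over action sets.

**Covering points by slabs.** Our counting lemmas are related to coresets for projective clustering. Har-Peled (2004) showed that covering by two slabs has no small coreset in general. For bounded integer coordinates, polylogarithmic bounds are due to Edwards and Varadarajan (2005), Varadarajan and Xiao (2012), and Tukan et al. (2022). Their exponents depend on the dimension, so we prove the dimension-free exponent that we need. Our step that removes one dimension at a time follows their idea. Our lower bound uses a multi-coordinate version of the geometric progressions in the examples of Har-Peled and of Varadarajan and Xiao.

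**Other borrowed tools.** We use the height argument of Erdős and Szekeres (1935), maximum-volume bases (Awerbuch and Kleinberg, 2008), and random sampling of violated constraints (Clarkson, 1995; Gärtner and Welzl, 2001). Our square-root precision schedule resembles those used to limit switching in bandits (Cesa-Bianchi, Dekel and Shamir, 2013).

## 3. Model and Problem Formulation

There are $K$ arms, a known horizon $T$, and a finite set $\mathcal A$ of assignments, which we call actions. An action $a$ has a known cost $c(a)\in[0,KB]$ and known features $x_k(a)\in\mathbb R^d$ with $\|x_k(a)\|\le1$. Arm $k$ has the unknown utility function

$$f_k(x)=\min_{j\in[r]}\langle\theta_{k,j},x\rangle,\qquad \|\theta_{k,j}\|\le B.$$

We call these $r$ linear functions the *pieces* of the arm. A piece that attains the minimum is *active*.

After choosing $a_t$, the learner observes $U_{k,t}=f_k(x_k(a_t))+\xi_{k,t}$ for each $k$. The noise vector is drawn afresh from a law that may depend on $a_t$. Its coordinates are centered and $\sigma$-sub-Gaussian. The learner knows $r$, $B$ and $\sigma$.

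A *hypothesis* $g$ is any choice of $Kr$ vectors of norm at most $B$. It defines functions $g_k$ in the same way. Let

$$V_g(a)=\sum_kg_k(x_k(a))-c(a),\qquad V^*=V_f(a^*)=\max_aV_f(a).$$

The *gap* of $a$ is $V^*-V_f(a)\le3KB$, and $Reg(T)$ is the sum of the gaps of the actions played. The minimax regret is

$$\mathcal R(T)=\sup_{\mathcal A,x,c}\ \inf_{\text{algorithm}}\ \sup_{f,\text{ noise}}\mathbb E[Reg(T)].$$

The model of Li et al. has $r=d=2$, with $x_k(a)$ proportional to $(a_k,1)$. A server limited by several resources has one piece per resource. A network whose link capacities are linear in the features has one piece per cut, by the max-flow min-cut theorem.

**Theorem 1 (Main result)** *Fix $K\ge1$, $d\ge r\ge2$ and $B,\sigma>0$. As $T\to\infty$,*

$$\mathcal R(T)=\sqrt T\,(\log T)^{(r-1)/2+o(1)}.$$

This follows from Theorems 5 and 7.

## 4. The Number of Possible Overestimates

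Suppose that $g_k$ overestimates $f_k$ at a point. Then *every* piece of $g_k$ is far from the active true piece there. At a point where the two functions agree, *some* piece of $g_k$ is close to the active true piece. The next definition records this asymmetry. Let $\eta_d=2^{-d-2}/d$.

**Definition 2** *Consider points $x_t\in\mathbb R^d$ and vectors $u_{t,1},\dots,u_{t,r}\in\mathbb R^d$ for $t\in[n]$. Put $w_{ts}=\min_j|\langle u_{t,j},x_s\rangle|$, and suppose that $w_{tt}\ge1$ for all $t$.*

- *They form a* surprise sequence *if $w_{ts}\le\eta_d$ for all $s<t$.*
- *They form an* isolated family *if $w_{ts}\le\eta_d$ for all $s\ne t$.*

*They have* range $Q$ *if $\max\|u_{t,j}\|\cdot\max\|x_s\|\le Q$.*

**Lemma 3** *For $Q\ge3$ and $\delta>0$, a surprise sequence of range $Q$ has length at most $C(d,r,\delta)(\log Q)^{r+\delta}$.*

**Lemma 4** *For $Q\ge3$ and $\delta>0$, an isolated family of range $Q$ has size at most $C(d,r,\delta)(\log Q)^{r-1+\delta}$.*

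## 5. Regret Lower Bound

**Theorem 5** *Let $d\ge r\ge2$, and put*

$$w=\Big\lfloor\frac{\log_2T}{4r}\Big\rfloor,\qquad n=\lfloor d/r\rfloor^r\binom{w+r-1}{r-1}.$$

*Suppose that $n\ge4$ and $\sigma\sqrt{rn}\le BT^{1/4}$. There is an action set with zero costs on which every algorithm has, for some $f$ and Gaussian noise,*

$$\mathbb E[Reg(T)]\ge\frac{K\sigma}{12}\sqrt{nT}.$$

Both conditions hold for large $T$, and $n$ has order $(\log T)^{r-1}$. In the hard instance, actions are bundles of $r$ resources. The learner must find the right orders of magnitude of their $r-1$ ratios. A wrong bundle has little utility and does not reveal which resource was short.

## 6. Algorithms and Regret Upper Bounds

### 6.1. Optimistic Least Squares

Let $\alpha=\sigma/\sqrt T$. Take an $\alpha$-net of the radius-$B$ ball with at most $(1+2B/\alpha)^d$ elements. Let $\mathcal N$ be the set of minima of $r$ linear functions with coefficients in this net, and put $\iota_0=\log(3KT|\mathcal N|)$.

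**Algorithm 1.** In slot $t$, keep for each arm the functions in $\mathcal N$ whose cumulative squared error on that arm is within $10\sigma^2\iota_0$ of the smallest. Choose $a_t$ and kept functions $g_{1,t},\dots,g_{K,t}$ to maximize $V_{g_t}(a_t)$.

**Theorem 6** *Let $\ell=\log(3KT(1+B/\sigma))$ and $\delta>0$. With probability at least $1-1/T$, Algorithm 1 satisfies*

$$Reg(T)\le C(d,r,\delta)\,K\left(\sigma\sqrt T\,\ell^{(r+1)/2+\delta}+B\,\ell^{r+\delta}\right).$$

*This remains true if actions, features and costs are chosen adaptively in each slot and regret is measured against each slot's best action.*

The leading term has the same factor $K\sigma$ as Theorem 5, but it has two extra factors of $\sqrt{\log T}$. One comes from the union bound over $\mathcal N$. The other comes from using Lemma 3 instead of Lemma 4. We now remove both.

### 6.2. The PoolCap Algorithm

Within a pool of polylogarithmically many actions, union bounds are cheap, and random sampling lets us use Lemma 4. However, a pool chosen in advance need not contain a good action. PoolCap therefore builds a constant number of successive pools. Each one either yields a good action or improves our knowledge of one piece near $a^*$.

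**Parameters.** Fix $\delta\in(0,1)$ and put

$$L=\log T,\quad D=Kd,\quad J=r^K,\quad\eta=\eta_D,\quad q=(J+1)(D+1)+1.$$

Choose an integer $S$ so large that $b=qS+r+4$ satisfies

$$S>J\lceil\log_2(2b/\delta)\rceil.\tag{1}$$

Neither $S$ nor $b$ depends on $T$. Let

$$\Lambda=L^\delta,\qquad E_0=\frac{L^{r+3}}{\sqrt T},\qquad E=\frac{L^b}{\sqrt T},\qquad\varepsilon_*=\frac{L^{(r-1)/2}}{\sqrt T}.$$

Let $n_0$ be the bound of Lemma 4 for range $T$, rounded up.

Write $z(a)=(x_1(a),\dots,x_K(a))\in\mathbb R^D$. For a threshold $\tau$, the *deficit* of $a$ is $h(a)=\tau-V_f(a)$. For $\Theta\in\mathbb R^D$, put

$$h_\Theta(a)=\tau+c(a)-\langle\Theta,z(a)\rangle.$$

Choosing one true piece per arm gives $J$ *joint pieces* $\Theta_1,\dots,\Theta_J$. Writing $h_i=h_{\Theta_i}$, we have $h=\max_ih_i$.

**Measurements.** A measurement of $a$ goes through the levels $\Delta=\text{top},\text{top}/2,\dots$ as long as $\Delta\ge\text{bottom}$. At level $\Delta$, it plays $a$ for $\lceil2\sigma^2\iota/\mathrm{tol}(\Delta)^2\rceil$ new slots and computes the sample means $\hat v_k$. If $\tau+c(a)-\sum_k\hat v_k>\Delta/2$, it stops and returns the *record* $(a,\Delta,\hat v)$. If this happens at no level, $a$ *passes*.

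A hypothesis $g$ is *consistent* with the record if $|g_k(x_k(a))-\hat v_k|\le\mathrm{tol}(\Delta)$ for all $k$. We use two kinds of measurement, with $\tau_0$, $\tau$ and $\varepsilon$ set by Algorithm 2 below.

| | threshold | top | bottom | $\mathrm{tol}(\Delta)$ | $\iota$ |
|---|---|---|---|---|---|
| screen | $\tau_0$ | $4KB$ | $E$ | $\eta\Delta/(16K)$ | $2L$ |
| probe | $\tau$ | $E$ | $\Lambda\varepsilon$ | $\eta\sqrt{\varepsilon\Delta}$ | $(\log L)^2$ |

Screen records are stored for the whole run. An action $a$ is *alive* if some hypothesis consistent with all of them has $V_g(a)\ge\tau_0-E_0$.

A set of probe records *resolves* an action $p$ if there is $v\in\mathbb R^K$ such that:

- the number $y(p)=\tau+c(p)-\sum_kv_k$ is at least $\Lambda\varepsilon/4$;
- every hypothesis consistent with these records has, for each $k$, a piece whose value at $x_k(p)$ is within $4\sqrt{\varepsilon y(p)}$ of $v_k$.

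Resolving $p$ thus finds the value of some joint piece at $p$. That piece need not be active.

**Pools.** A set $I$ of actions *determines* $a$ if

$$\|u\|\le T\ \text{ and }\ |\langle u,z(p)\rangle|\le1\ \ \forall p\in I\quad\Longrightarrow\quad|\langle u,z(a)\rangle|\le1/\eta.$$

The pool $P(\mathcal C)$ of a nonempty set $\mathcal C\subseteq\mathcal A$ is built greedily from any one of its elements. We add an action $a\in\mathcal C$ whenever the current pool can be partitioned into $J$ parts, possibly empty, none of which determines $a$.

**Search$(\tau,\varepsilon)$.** Maintain a list of subsets of $\mathcal A$, called classes, starting with the single class $\mathcal A$. Empty classes are dropped. Run $S$ stages of the following three steps, and then return *none*.

1. *Clean.* Remove from every class the actions that are not alive. Let $P$ be the union of the pools of the classes. Screen the actions of $P$ one at a time. If a screen returns a record, store it and restart this step.
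2. *Resolve.* Set $W=P$. Repeat the following for at most $\lceil(\log L)^2\rceil$ rounds, stopping when $W$ is empty.
   - Draw $2Krn_0$ actions independently and uniformly from $W$ and probe them. An action already probed in this stage keeps its earlier outcome.
   - If one of them passes, return it.
   - Otherwise, remove from $W$ every $p$ resolved by this round's records, and save $y(p)$.

   If $W$ is still nonempty after these rounds, abort.
3. *Split.* Replace each class $\mathcal C$ by the following subclasses. For each $I\subseteq P(\mathcal C)$ with $|I|\le D$ and each $Y\in\{y(p):p\in P(\mathcal C)\}$, put $\omega=4K\sqrt{\varepsilon Y}$ and
$$\mathcal T=\{\Theta:\|\Theta\|\le\sqrt KB,\ |h_\Theta(p)-y(p)|\le\omega\ \ \forall p\in I\}.$$
The subclass is $\{a\in\mathcal C:h_\Theta(a)\le3D\omega/\eta\ \ \forall\Theta\in\mathcal T\}$.

**Algorithm 2 (PoolCap).**

1. Run Algorithm 1 with horizon $T_0=\lceil T/L^{r+2}\rceil$. Let $\tau_0$ be the average of $\sum_kU_{k,t}-c(a_t)$ over these slots, plus $E_0/2$. Set $\tau=\tau_0$.
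2. For $\varepsilon=E_0,E_0/2,\dots$, as long as $\varepsilon\ge\varepsilon_*$, call Search$(\tau,\varepsilon)$ until it returns an action. Decrease $\tau$ by $\varepsilon$ after each *none*. Abort if there are more than $4\Lambda$ such answers for one $\varepsilon$.
3. Play the last returned action in all remaining slots.

After an abort, the algorithm keeps playing an action that has passed a screen, if there is one. It always stops at slot $T$.

**Theorem 7** *For all $K,d,r\ge1$, $B,\sigma>0$ and $\delta\in(0,1)$, there are constants $C$ and $T_1$, independent of the action set, features, costs, $f$ and noise law, such that for $T\ge T_1$ PoolCap satisfies*

$$\mathbb E[Reg(T)]\le C\sqrt T\,(\log T)^{(r-1)/2+3\delta}.$$

## 7. Conclusion

Capacities can be learned at the square-root rate without ever knowing which one binds, and each costs a factor $(\log T)^{1/2+o(1)}$ in minimax regret. We have not removed the $o(1)$, found the optimal dependence on $d$, or given an efficient algorithm. For changing action sets, a factor $(\log T)^{1+o(1)}$ remains between Theorems 5 and 6.

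## Appendix A. Technical Proofs

### A.1. Counting Proofs

Symbols introduced in this subsection are local to it.

**Proof** (Lemma 3)

Write $\eta=\eta_d$. Rescale so that $\|x_t\|\le1$ and $\|u_{t,j}\|\le Q$. Let $M_j(t,s)=\langle u_{t,j},x_s\rangle$, a matrix of rank at most $d$. A *$j$-chain* is a set of indices in which $|M_j(t,s)|\le1/(2d)$ whenever $s<t$. Let $H_j(X)$ be the largest size of a $j$-chain in $X\subseteq[n]$.

*Step 1: chains are short.* Start with the $d$ vectors $e_i/(2dQ)$ and add the points of a chain in order. Just before adding $x_t$, choose a basis of largest absolute determinant among the vectors present. Each basis vector $v$ has $|\langle u_{t,j},v\rangle|\le1/(2d)$, whereas $|\langle u_{t,j},x_t\rangle|\ge1$. So $x_t$ has a coordinate of absolute value at least 2 in this basis, and adding it at least doubles the largest determinant. That determinant starts at $(2dQ)^{-d}$ and never exceeds 1. Hence

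$$H_j([n])\le d\log_2(2dQ).\tag{2}$$

*Step 2: constants.* By Ramsey's theorem and averaging, there are $\rho\in(0,1)$ and $n_1$, depending only on $r$, with the following property. If the pairs of a set $Z$ with $|Z|\ge n_1$ are colored with $r$ colors, then some color has at least $\rho|Z|^4$ monochromatic four-element subsets.

Choose integers $\kappa$ and $\nu$ with $\rho\kappa^\delta\ge4$ and $2^\nu>\kappa^r$. Put

$$G=\kappa^r(2\kappa/\rho)^\nu,\qquad\vartheta=\frac\rho{8G},\qquad m=\lceil2\vartheta^{-2}\log(8rn^2)\rceil,\qquad\zeta=\frac\rho{16rmG^2}.$$

*Step 3: an extremal state is nearly transitive.* A *state* consists of a nonempty $X\subseteq[n]$ and, for each $j$, an integer $k_j\in\{0,\dots,d\}$ and a matrix $A_j$ on $X\times X$ such that

$$\operatorname{rank}A_j\le d-k_j,\qquad|A_j-M_j|\le(2^{k_j}-1)\eta\ \text{ entrywise}.$$

Its score is

$$\Psi=|X|\,\zeta^{-\sum_jk_j}\prod_jH_j(X)^{-1-\delta}.$$

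There are finitely many possible scores, so we may fix a state of largest score.

For $s,t\in X$, write $s\to_jt$ if $s<t$ and $|A_j(t,s)|\le2^{k_j}\eta$. Every pair $s<t$ satisfies $s\to_jt$ for some $j$, by the definition of a surprise sequence. Also, $s\to_jt$ implies $|M_j(t,s)|\le2^{d+1}\eta=1/(2d)$.

Let $\mathrm{Mid}_j(p,t)=\{y\in X:p\to_jy\to_jt\}$. We claim that

$$p\not\to_jt\quad\Longrightarrow\quad|\mathrm{Mid}_j(p,t)|\le\zeta|X|.\tag{3}$$

Suppose not. Then $p<t$ and $|A_j(t,p)|>2^{k_j}\eta$, so $k_j<d$. One step of Gaussian elimination gives

$$A_j'(y,y')=A_j(y,y')-\frac{A_j(y,p)A_j(t,y')}{A_j(t,p)},$$

whose rank is one less than that of $A_j$. For $y,y'\in\mathrm{Mid}_j(p,t)$, the subtracted term has absolute value at most $2^{k_j}\eta$. We therefore get a state on $\mathrm{Mid}_j(p,t)$ with $k_j$ increased by one. No $H_i$ increases on passing to a subset, so this state has a larger score. This contradiction proves (3).

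We will show that $|X|<Gn_1$. Assume the contrary in Steps 4–6.

*Step 4: heights.* Draw $m$ independent uniform points of $X$. Call a relation $s\to_jt$ *bad* if some sample point $y$ has $y\to_js$ and $y\not\to_jt$. By (3), the expected number of bad relations is at most $rm\zeta|X|^2$. So with probability at least $1/2$ there are at most $\rho|X|^2/(8G^2)$ of them.

By Hoeffding's inequality, with probability at least $3/4$ the sample frequency of every set $\mathrm{Mid}_j(p,t)$ differs from its density in $X$ by less than $\vartheta/2$. Fix a sample with both properties.

Let $F_j(t)$ be the set of $p\in X$ for which $\mathrm{Mid}_j(p,t)$ has sample frequency at least $\vartheta$. Then:

- (a) If $p\in F_j(t)$, then $p\to_jt$. This follows from (3) and $\zeta\le\vartheta/2$.
- (b) If $|\mathrm{Mid}_j(p,t)|\ge2\vartheta|X|$, then $p\in F_j(t)$.
- (c) If $s\to_jt$ is not bad, then $F_j(s)\subseteq F_j(t)$. Indeed, every sample point in $\mathrm{Mid}_j(p,s)$ lies in $\mathrm{Mid}_j(p,t)$.

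Define the height $\phi_j(t)=H_j(F_j(t))\in[0,H_j(X)]$. Write $\operatorname{osc}_Z\phi_j=\max_Z\phi_j-\min_Z\phi_j$.

*Step 5: heights control chains.* We claim that every $Z\subseteq X$ with $|Z|\ge|X|/G$ has a subset $Z'$ and a color $j$ with

$$|Z'|\ge\rho|Z|/2,\qquad H_j(Z')\le\operatorname{osc}_Z\phi_j.\tag{4}$$

For some $j$, at least $\rho|Z|^4$ quadruples $s<t<y<t'$ in $Z$ have all their pairs related by $\to_j$. At most $\rho|Z|^4/4$ of them have $|\mathrm{Mid}_j(t,t')|<\rho|Z|/4$. At most $\rho|Z|^4/4$ have $s\to_jt$ or $s\to_jt'$ bad. Discard both kinds. Some triple $(s,y,t')$ then occurs with at least $\rho|Z|/2$ values of $t$, and we let $Z'$ be the set of these values.

By (a) and (c), $p\to_jt$ for all $p\in F_j(s)$ and $t\in Z'$. So a $j$-chain in $F_j(s)$ followed by a $j$-chain in $Z'$ is again a $j$-chain. It lies in $F_j(t')$, by (b) and (c). Thus $\phi_j(s)+H_j(Z')\le\phi_j(t')$, which proves (4).

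*Step 6: improving the score.* We construct $Z_0\supseteq\dots\supseteq Z_\nu$. At step $i$ there will be nonnegative integers $l_j$ with sum $i$ such that, for all $j$,

$$|Z_i|\ge\frac{|X|}{\kappa^r}\Big(\frac\rho{2\kappa}\Big)^i,\qquad H_j(Z_i)\le\frac{H_j(X)}{\kappa^{l_j}},\qquad\operatorname{osc}_{Z_i}\phi_j\le\frac{H_j(X)}{\kappa^{l_j+1}}.$$

For $Z_0$, divide the range of each $\phi_j$ into $\kappa$ equal intervals and take the most populated of the $\kappa^r$ cells.

Given $Z_i$, apply (4) to get $j$ and $Z'$ with $H_j(Z')\le H_j(X)/\kappa^{l_j+1}$. Divide the range of this one function $\phi_j$ on $Z'$ into $\kappa$ equal intervals. Let $Z_{i+1}$ be the most populated part, and increase $l_j$ by one. All three properties are preserved.

Restricting our state to $Z_\nu$ multiplies its score by at least

$$\kappa^{-r}(\rho/2\kappa)^\nu\kappa^{\nu(1+\delta)}\ge\kappa^{-r}2^\nu>1.$$

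This contradicts maximality, so $|X|<Gn_1$.

*Step 7: conclusion.* The largest score is at most $Gn_1\zeta^{-rd}$. Compare it with the state $X=[n]$, $k_j=0$, $A_j=M_j$. Since $\zeta^{-1}=O(\log2n)$, (2) gives

$$n\le C(\log2n)^{rd}(\log Q)^{r(1+\delta)}.$$

Now $(\log2n)^{rd}=O(n^\delta)$, and $\delta$ can be taken arbitrarily small. The lemma follows. ■

**Proof** (Lemma 4)

Write $\eta=\eta_d$. Divide each $u_{t,j}$ by $w_{tt}$, so that $w_{tt}=1$. Let $m=\lceil\log Q\rceil$. For $i\in[m]$, make a copy of the family with points $\eta^{m-i}x_t$ and vectors $\eta^{i-m}u_{t,j}$. List the copies in increasing order of $i$.

If $(i',s)$ precedes $(i,t)$, the corresponding minimum is $\eta^{i-i'}w_{ts}\le\eta$. We thus have a surprise sequence of length $mn$ and range $Q\eta^{-m}$. The logarithm of this range is $O(\log Q)$. Apply Lemma 3 and divide by $m$. ■

### A.2. Regret Lower Bound Proof

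**Proof** (Theorem 5)

Take orthonormal vectors $e_{j,i}$ for $j\in[r]$ and $i\in[\lfloor d/r\rfloor]$. Let $\mathcal S$ be the set of pairs $s=(i,l)$, where $i\in[\lfloor d/r\rfloor]^r$ and $l\in\mathbb Z_{\ge0}^r$ has sum $w$. Then $|\mathcal S|=n$. With $\Delta=\sigma\sqrt{n/(8T)}$, define

$$x_s=\frac1{\sqrt r}\sum_j2^{-rl_j}e_{j,i_j},\qquad\theta_j^{(s)}=\Delta\sqrt r\,2^{rl_j}e_{j,i_j}.$$

We have $\|x_s\|\le1$ and $\|\theta^{(s)}_j\|\le\Delta\sqrt rT^{1/4}\le B$. Let $f^{(s)}$ be the minimum of these $r$ pieces.

For $s'=(i',l')$, we have $f^{(s')}(x_s)=0$ if $i'\ne i$. Otherwise

$$f^{(s')}(x_s)=\Delta2^{-rm},\qquad m=\max_j(l_j-l'_j).$$

Here $m=0$ if $s'=s$, and $m\ge1$ if not. For given $s$ and $m$, the vector $l'-l+m\mathbf 1$ is nonnegative and has sum $rm$. This leaves at most $2^{rm+r-1}$ choices of $l'$. Therefore

$$\sum_{s'}f^{(s')}(x_s)^2\le\Delta^2\Big(1+\sum_{m\ge1}2^{r-1-rm}\Big)\le2\Delta^2.\tag{5}$$

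Let $\mathcal A=\mathcal S^K$ and $x_k(a)=x_{a_k}$, with independent $\mathcal N(0,\sigma^2)$ noise. Give the arms independent uniformly chosen functions $f^{(s)}$. The regret is a sum over arms.

Fix an arm $k$ and the functions of the other arms. Let $\mathbb P_s$ be the law of the history when $f_k=f^{(s)}$, and $\mathbb P_0$ the law when $f_k=0$. The chain rule and (5) give

$$\frac1n\sum_sKL(\mathbb P_0,\mathbb P_s)\le\frac{T\Delta^2}{n\sigma^2}=\frac18.$$

Let $N_s$ count the slots with $a_{k}=s$. By the inequalities of Pinsker and Jensen,

$$\frac1n\sum_s\mathbb E_s[N_s]\le\frac Tn+\frac T4\le\frac T2.$$

Under $\mathbb P_s$, each remaining slot loses at least $\Delta/2$ on arm $k$. The average total regret is thus at least $K\Delta T/4\ge K\sigma\sqrt{nT}/12$. ■

### A.3. Regret Upper Bound Proofs

**Proof** (Theorem 6)

Fix an arm and omit its index. Write $x_s$ for its feature in slot $s$, and $\eta=\eta_d$. For $g\in\mathcal N$, let

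$$\mathcal L_t(g)=\sum_{s<t}(U_s-g(x_s))^2,\qquad\mathcal D_t(g)=\sum_{s<t}(g-f)(x_s)^2.$$

Apply Ville's inequality to the exponential supermartingales of $\sum_s\xi_s(g-f)(x_s)$ with parameters $\pm1/(2\sigma^2)$. With probability at least $1-1/T$, simultaneously for all arms, $g$ and $t$,

$$\tfrac12\mathcal D_t(g)-4\sigma^2\iota_0\le\mathcal L_t(g)-\mathcal L_t(f)\le\tfrac32\mathcal D_t(g)+4\sigma^2\iota_0.$$

Some $f^\circ\in\mathcal N$ is within $\alpha$ of $f$ on the unit ball, so $\mathcal D_t(f^\circ)\le\sigma^2$. It follows that $f^\circ$ is always kept, and that every kept $g$ has $\mathcal D_t(g)\le\beta:=40\sigma^2\iota_0$. By optimism, the regret of slot $t$ is at most $K\alpha$ plus the sum over arms of $(g_t-f)(x_t)$.

Fix $\Delta\ge\alpha$ and $j\in[r]$. Consider the slots in which $(g_t-f)(x_t)\ge\Delta$ and the true piece $j$ is active. For each such $t$, at most $\beta/(\eta\Delta)^2$ earlier slots $s$ have $|g_t-f|(x_s)>\eta\Delta$. Greedy coloring therefore divides these slots into at most $1+\beta/(\eta\Delta)^2$ groups that contain no such pair.

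Each group is a surprise sequence, with $u_{t,i}=(\theta_i^{g_t}-\theta_j)/\Delta$. Indeed, all pieces of $g_t$ exceed piece $j$ by at least $\Delta$ at $x_t$. At an earlier point of the group, the active piece of $g_t$ is within $\eta\Delta$ of piece $j$. The range is at most $2B/\alpha$, so Lemma 3 bounds the group size by some $n_*=O(\ell^{r+\delta})$, with $n_*\ge1$.

Integrating over $\Delta$, we obtain for any $\Delta_0\ge\alpha$

$$\sum_t(g_t-f)(x_t)\le T\Delta_0+rn_*\Big(2B+\frac\beta{\eta^2\Delta_0}\Big).$$

Take $\Delta_0=\eta^{-1}\sqrt{rn_*\beta/T}$, use $\iota_0=O(rd\ell)$, and sum over the arms. ■

From now on, constants may depend on $K,d,r,B,\sigma,\delta$, and $T$ is large in terms of these. In the analysis we let the searches run to completion, even beyond slot $T$. This can only increase the regret charged to them.

Three size bounds hold on every run.

- The actions added to a pool form a surprise sequence in $\mathbb R^D$ with $J$ vectors per index and range $\sqrt KT$. The vectors are $\eta$ times the witnesses that the $J$ parts fail to determine the added action. So $|P(\mathcal C)|\le L^{J+1}$ by Lemma 3.
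- A class has at most $(|P(\mathcal C)|+1)^{D+1}\le L^q$ subclasses. Hence $|P|\le L^{qS}$ in every stage.
- Search is called $O(\Lambda\log L)\le L$ times.

Call a measurement *accurate* if all its sample means are within tolerance of the true utilities. Each level is inaccurate with probability at most $2Ke^{-\iota}$. The true hypothesis is consistent with all accurate records.

**Lemma 8** *Consider an accurate measurement whose threshold is at least $V^*$, with $h(a)\le2\cdot\mathrm{top}$. A record at level $\Delta$ implies $h(a)\ge\Delta/4$. A pass implies $h(a)\le2\cdot\mathrm{bottom}$. The regret incurred is $O(1+L/E)$ for a screen and $O((\log L)^3/\varepsilon)$ for a probe.*

**Proof** (Lemma 8)

In both cases $K\,\mathrm{tol}(\Delta)\le\Delta/4$, so the deficit is estimated to within $\Delta/4$. This gives the claim about records.

If the measurement does not stop at level $\Delta$, then $h(a)\le3\Delta/4$. This gives the claim about passes. It also shows that $h(a)\le2\Delta$ at every level reached.

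The gap of $a$ is at most $h(a)$, so level $\Delta$ costs at most $2\Delta(1+2\sigma^2\iota/\mathrm{tol}(\Delta)^2)$. For a screen, these costs form two geometric series. A probe has $O(\log L)$ levels, each costing $O((\log L)^2/\varepsilon)$. ■

Let $\mathcal G$ be the event that step 1 of PoolCap has regret $O(\sqrt T)$, that $V^*\le\tau_0\le V^*+E_0$, and that all screens are accurate.

**Lemma 9** *We have $\mathbb P(\mathcal G^c)=O(1/T_0)$. On $\mathcal G$, the action $a^*$ is always alive, the screens have total regret $O(\sqrt T)$, and every action that passes a screen has $\tau_0-V_f(a)\le2E$.*

**Proof** (Lemma 9)

By Theorem 6 with $\delta=1/2$, step 1 has regret $O(\sqrt T)$ with probability at least $1-1/T_0$. With probability $1-O(1/T)$, its average noise is $O(\sqrt{L/T_0})$. The observed average then differs from $V^*$ by $O(L^{r+2}/\sqrt T)\le E_0/2$. This gives the bounds on $\tau_0$.

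Suppose that all screens so far are accurate. The true hypothesis shows that $a^*$ is alive.

Consider a screen of $a$ that returns a record at level $\Delta_a\ge E$. Just before this screen, $a$ was alive. So some $g$ consistent with the earlier records has

$$V_g(a)-V_f(a)\ge\Delta_a/4-E_0\ge\Delta_a/8.$$

For some arm $k$, therefore, $(g_k-f_k)(x_k(a))\ge\omega_a:=\Delta_a/(8K)$. Give the record the type $(k,j)$, where $j$ is an active true piece of that arm at $a$. At every earlier recorded action $p$, we have $|g_k-f_k|(x_k(p))\le\eta\omega_p$.

The records of one type thus form a surprise sequence of range $T$, with points $x_k(a)/\omega_a$ and vectors $\theta^g_{k,i}-\theta_{k,j}$. By Lemma 3, there are $O(L^{r+1/2})$ screen records in the whole run.

The Clean step is started once per stage and once per record, so at most $L^{r+1}$ times. There are therefore at most $L^{qS+r+1}$ screens up to the first inaccurate one. A union bound shows that all are accurate with probability $1-O(1/T)$. By Lemma 8, their total regret is $O(L^{qS+r+1}(1+L/E))=O(\sqrt T)$. The last claim also follows from Lemma 8. ■

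At the start of each Resolve step, imagine drawing the outcome of a probe for every action in $P$, and revealing it only when that action is probed. This does not change the law of the algorithm. Call the step *sound* if all these outcomes are accurate and the step does not abort.

**Lemma 10** *Suppose that a Resolve step starts with $\tau\ge V^*$ and $h\le2E$ on $P$. Conditionally on the past, it is sound with probability at least $1-L^{-b-2}$.*

**Proof** (Lemma 10)

Some outcome is inaccurate with probability $O(L^{qS}\log L\cdot e^{-(\log L)^2})$. Condition on outcomes that are all accurate, and consider one round with current set $W$.

Put $m=2Krn_0$ and make $m+1$ independent uniform draws from $W$. Call a draw *exceptional* if none of the other draws passes and their records do not resolve it. We claim that at most $Krn_0$ draws are exceptional.

If some draw passes, at most one draw is exceptional. So assume that every draw $p$ has a record, at level $\Delta_p$, and put $\omega_p=2\sqrt{\varepsilon\Delta_p}$.

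For an exceptional $p$, try $v_k=f_k(x_k(p))$ in the definition of resolving. It gives $y(p)=h(p)\ge\Delta_p/4\ge\Lambda\varepsilon/4$, so the first requirement holds and the second must fail. Hence there are a hypothesis $g$, consistent with the other records, and an arm $k$ such that every piece of $g_k$ differs from $f_k$ at $x_k(p)$ by more than $4\sqrt{\varepsilon h(p)}\ge\omega_p$.

Give $p$ the type $(k,j)$, where $j$ is an active true piece. At every other draw $s$, we have $|g_k-f_k|(x_k(s))\le\eta\omega_s$. The exceptional draws of one type therefore form an isolated family of range $T$, with points $x_k(p)/\omega_p$ and vectors $\theta^g_{k,i}-\theta_{k,j}$. Lemma 4 proves the claim.

By symmetry, the last draw is exceptional with probability at most $1/2$. Regard the first $m$ draws as those of the algorithm, and let $W'$ be the set left after the round. Then

$$\mathbb E\big[|W'|\,\mathbb 1\{\text{no pass}\}\big]\le|W|/2.$$

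Iterating, the step aborts with probability at most $L^{qS}2^{-(\log L)^2}$. Both failure probabilities are eventually smaller than any fixed negative power of $L$. ■

**Lemma 11** *Suppose that $\mathcal G$ holds, that $V^*\le\tau\le\tau_0$, and that all Resolve steps of Search$(\tau,\varepsilon)$ are sound. If it returns an action $a$, then $h(a)\le2\Lambda\varepsilon$. If it returns* none*, then $V^*\le\tau-\varepsilon$.*

**Proof** (Lemma 11)

Every cleaned pool has $h\le2E$ by Lemma 9, so the first claim follows from Lemma 8.

For the second, suppose that $h(a^*)<\varepsilon$ and that all $S$ stages are completed. We follow a decreasing sequence of classes containing $a^*$, starting with $\mathcal A$. Cleaning never removes $a^*$. For the current cleaned class $\mathcal C$, put

$$H_i=\max_{a\in\mathcal C}h_i(a),\qquad i\in[J].$$

These numbers never increase along the sequence. We show that each stage reduces one of them sharply.

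Every $p\in P(\mathcal C)$ has been resolved, and the true hypothesis is consistent with the records. So some joint piece $i$ satisfies

$$|h_i(p)-y(p)|\le4K\sqrt{\varepsilon y(p)}\le y(p)/2,\tag{6}$$

where the last inequality uses $y(p)\ge\Lambda\varepsilon/4$. Partition $P(\mathcal C)$ into $J$ parts according to such an $i$. By the construction of the pool, some part $I_0$ determines $a^*$. We may take $I_0$ nonempty: if the empty set determines $a^*$, then so does every set. Say that its joint piece $i$ is *selected* in this stage.

Let $Y=\max_{p\in I_0}y(p)$ and $\omega=4K\sqrt{\varepsilon Y}$. Since $h_i\le h\le2E$ on the pool, (6) gives

$$H_i\ge\Lambda\varepsilon/8,\qquad Y\le2\min\{H_i,2E\}.\tag{7}$$

Next we reduce $I_0$ to at most $D$ actions. Choose a basis of largest absolute determinant from $\{z(p):p\in I_0\}\cup\{e_1/T,\dots,e_D/T\}$. Let $I\subseteq I_0$ be the actions used in it. By Cramer's rule, each $z(p)$ with $p\in I_0$ has coordinates in $[-1,1]$ in this basis.

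So if $\|u\|\le T$ and $|\langle u,z(p)\rangle|\le1$ on $I$, then $|\langle u,z(p)\rangle|\le D$ on $I_0$. Since $I_0$ determines $a^*$, this implies

$$|\langle u,z(a^*)\rangle|\le D/\eta.\tag{8}$$

Consider the subclass indexed by $(I,Y)$. By (6), $\Theta_i\in\mathcal T$. For every $\Theta\in\mathcal T$, the vector $u=(\Theta-\Theta_i)/(2\omega)$ satisfies the conditions for (8), because $\omega\ge\varepsilon\ge T^{-1/2}$. Hence

$$h_\Theta(a^*)\le h_i(a^*)+2D\omega/\eta\le\varepsilon+2D\omega/\eta\le3D\omega/\eta.$$

Thus $a^*$ belongs to this subclass, and we continue with it. Since $\Theta_i\in\mathcal T$, we have $h_i\le3D\omega/\eta$ on the whole subclass. With $\gamma=17KD/\eta$, (7) shows that the new value $H_i'$ satisfies

$$\frac{H_i'}{\gamma^2\varepsilon}\le\Big(\frac{\min\{H_i,2E\}}{\gamma^2\varepsilon}\Big)^{1/2}.$$

Now $2E/(\gamma^2\varepsilon)\le L^b$. After $i$ has been selected $\lceil\log_2(2b/\delta)\rceil$ times, we therefore have

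$$H_i\le\gamma^2\varepsilon L^{\delta/2}<\Lambda\varepsilon/8.$$

By (7), it cannot be selected again. Every stage selects one of the $J$ joint pieces, which contradicts (1). ■

**Proof** (Theorem 7)

First suppose that $\mathcal G$ holds and that all Resolve steps so far are sound. By Lemma 11, $\tau\ge V^*$ is preserved.

When the algorithm begins a value of $\varepsilon$, we have $\tau-V^*\le4\Lambda\varepsilon$. For the first value, this follows from $\mathcal G$. For later values, it follows from the action returned at resolution $2\varepsilon$. So there are at most $4\Lambda$ answers *none* for each $\varepsilon$, and step 2 of PoolCap does not abort.

The conditions of Lemma 10 thus hold at every Resolve step up to and including the first unsound one. There are at most $SL$ such steps. The probability that $\mathcal G$ holds and some step is unsound is therefore at most $L^{-b}$.

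We now bound the expected regret in three cases.

*The event $\mathcal G$ fails.* This contributes at most $3KBT\cdot O(1/T_0)=O(L^{r+2})$.

*The event $\mathcal G$ holds and some step is unsound.* Step 1 and the screens cost $O(\sqrt T)$ by Lemma 9. Every other slot plays an action that has passed a screen, and so has gap at most $2E$. This case contributes at most $O(\sqrt T)+L^{-b}\cdot2ET=O(\sqrt T)$.

*The event $\mathcal G$ holds and all steps are sound.* Step 1 and the screens again cost $O(\sqrt T)$. At resolution $\varepsilon$ there are $O(\Lambda n_0(\log L)^2)$ probes, each costing $O((\log L)^3/\varepsilon)$. The sum of $1/\varepsilon$ over all resolutions is at most $2/\varepsilon_*$, and $n_0=O(L^{r-1+\delta})$. So the probes cost

$$O\Big(\frac{L^{r-1+2\delta}(\log L)^5}{\varepsilon_*}\Big)=O\big(\sqrt T\,L^{(r-1)/2+3\delta}\big).$$

The last resolution is below $2\varepsilon_*$, so the final action has gap at most $4\Lambda\varepsilon_*$. Playing it costs at most $4\sqrt T\,L^{(r-1)/2+\delta}$.

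Adding the three cases proves the theorem. ■
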